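# When Learned Discounts Match the Best Informed Policy for the Online Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks with i.i.d. contribution vectors in $[0,1]^m$ arrive over $T$ periods. They must be assigned to a stock of $T$ resources of $m$ types, where each type's share of the stock is bounded away from zero. We give a discount function computed from past tasks alone. Suppose some policy that knows the distribution has regret $O(f(T))$ throughout a neighborhood of the stock proportions, where the rate $f$ grows polynomially. Then the greedy method with our discounts also has regret $O(f(T))$. No logarithmic factor is lost, and no regularity is required of the distribution. An explicit formula determines which polynomial rates are attainable. Polynomial growth is also necessary: for any other rate, no single policy matches the informed bound uniformly over distributions.

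*Keywords:* Online assignment problem, Transportation problem, Regret, Dual prices, Degeneracy

## 1. Introduction

Suppose a firm holds resources of several types and receives tasks one at a time. Each task must be given a resource on arrival, and the contribution earned depends on the type chosen. The *regret* of a policy is the expected amount by which it falls short of the optimal offline assignment.

Spivey and Powell [1] proposed subtracting a discount from each contribution and then assigning greedily. Spivey [2] showed that marginal values from the offline problem are optimal discounts: when the offline optimum is unique, the greedy method reproduces it. Those values depend on future tasks, so in practice they must be learned from offline problems on tasks already seen. How much does this learning have to cost?

For i.i.d. tasks, the best regret depends strongly on the distribution.

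- With finite support it is bounded [3, 4], even if the probabilities are unknown [5].
- Under smoothness and nondegeneracy conditions it is logarithmic [6], and learning algorithms come close to this rate [7].
- With gaps in the support it can be of order $\log^2T$, or a power of $T$ times a power of $\log T$. Besbes, Kanoria, and Kumar [8] found this range of rates for a single resource, and Zhang [9] proved matching lower bounds for their gapped examples.
- For accept-or-reject problems with several resources, Jiang, Ma, and Zhang [10] and Zhang [11] allow degeneracy, given conditions on a known distribution. The polynomial bounds in [11] are tight up to logarithmic factors.

Each of these results concerns a specified family of distributions. The closest general statement we know is in [8]: a policy that simulates the true distribution inherits the guarantees of any reference algorithm satisfying certain conditions.

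We study the transportation problem with a fixed number of types, bounded contributions, total stock equal to the number of tasks, and shares bounded away from zero. The distribution is otherwise arbitrary. There are two main results.

1. **Every polynomial rate is matched** (Theorem 4). On any open set of stock proportions, three statements about a polynomial rate $f$ are equivalent: some informed policy has regret $O(f)$; an explicit quantity $n\omega_n$ is $O(f)$; and our discounted greedy method has regret $O(f)$. The method is given neither the distribution nor $f$.
2. **No other rate can be matched** (Corollary 1). If $f$ is not polynomial, no single policy has regret $O(f)$ uniformly over the distributions whose informed regret is at most $f$. In particular, on a family with uniformly bounded informed regret, learning costs $\Omega(\log\log T)$.

Our discount is a weighted average of dual prices from offline problems in which each type in turn is made slightly scarce. Averaging dual prices goes back to Talluri and van Ryzin [12], and hedging near gaps in the support is the principle of [8]. We account for losses period by period as Vera and Banerjee [4] do. Lemmas 2 and 3 are approximate forms of the substitutes property of Shapley [13] and the lattice property of Shapley and Shubik [14]. The $\log\log T$ bound uses a many-scales testing argument in the spirit of Farrell [15].

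## 2. The discount functions

Let $m\ge2$. A task is a vector $c\in[0,1]^m$, where $c_i$ is its contribution when assigned to type $i$. Tasks $c_1,\dots,c_T$ are drawn independently from a distribution $\mu$. The stock is $S\in\mathbb Z_+^m$, with $|S|=\sum_iS_i=T$. The offline value $\mathrm{OPT}$ is given by

$$
\begin{aligned}
\text{Maximize }&\sum_{t}\sum_i c_{ti}x_{ti}\\
\text{subject to }&\sum_i x_{ti}=1\text{ for each }t;\qquad \sum_t x_{ti}=S_i\text{ for each }i;\qquad x_{ti}\in\{0,1\}.
\end{aligned}
$$

An online policy knows $S$. It chooses an available type $a_t$ after seeing $c_1,\dots,c_t$, and it may randomize. Its regret is $\mathbb E[\mathrm{OPT}-\sum_tc_{t,a_t}]$. Let $R^*(\mu,S)$ be the infimum of the regret over *informed* policies, which may depend on $\mu$. A policy that does not depend on $\mu$ is *prior-free*.

Leaving a task unassigned can be modeled by a type whose contributions are zero. A period with no task can be modeled by $c=0$.

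Let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $\Delta_\kappa=\{y\in\Delta:\min_iy_i\ge\kappa\}$ for $\kappa>0$. We write $y(Z)=\sum_{i\in Z}y_i$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the $\ell_1$ norm.

**Prices.** For $p\in\mathbb R^m$, the set of best types and the reduced cost of type $a$ are

$$
B(c,p)=\arg\max_i\,(c_i-p_i),\qquad r(c,a,p)=\max_i\,(c_i-p_i)-(c_a-p_a).
$$

The *imbalance* of $p$, for a task distribution $\nu$ and proportions $y\in\Delta$, is

$$
\varepsilon(p;\nu,y)=\max_Z\big[\nu\{B(c,p)\subseteq Z\}-y(Z)\big]=\max_Z\big[y(Z)-\nu\{B(c,p)\cap Z\ne\emptyset\}\big].
$$

Here $Z$ ranges over all sets of types, and the two forms agree by complementation. The imbalance is nonnegative and is unchanged by adding a constant to all prices.

A *clearing price* for $(\nu,y)$ is a vector in $[0,1]^m$ that minimizes the dual objective $y\cdot p+\int\max_i(c_i-p_i)\,d\nu$ over $\mathbb R^m$. One exists, because shifting the least price to $0$ and then truncating at $1$ does not increase the objective. The directional derivative for raising the prices in $Z$ is $y(Z)-\nu\{B(c,p)\subseteq Z\}$, so a clearing price has imbalance zero. Whenever we need a clearing price, any measurable choice will do.

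If $P$ clears the empirical distribution of $c_1,\dots,c_T$ with proportions $S/T$, linear programming duality gives

$$
\mathrm{OPT}-\sum_tc_{t,a_t}=\sum_tr(c_t,a_t,P).\tag{1}
$$

**The discounts.** In period $t$, let $S_t$ be the remaining stock and $\nu_t$ the empirical distribution of $c_1,\dots,c_{t-1}$. Put

$$
y_t=\frac{S_t}{T-t+1},\qquad k=k_t=\min\{t-1,\,T-t\}.
$$

When $k\ge3$, let $J=\lceil\sqrt{\ln k}\,\rceil$. For each type $a$ and each $1\le j\le J$, make $a$ scarce by setting

$$
y^{a,j}=y_t+\frac{3j}{\sqrt k}\,(\mathbf 1-me_a).
$$

Call the period *regular* if $k\ge3$ and all these vectors have positive entries. In a regular period every type is in stock. Let $p^{a,j}$ be a clearing price for $(\nu_t,y^{a,j})$, and define

$$
d_t=\frac{\sum_{a=1}^m\sum_{j=1}^Je^{-j^2}p^{a,j}}{m\sum_{j=1}^Je^{-j^2}}.
$$

In a regular period, the *discounted greedy method* assigns the task to a type in $B(c_t,d_t)$. It breaks ties by the rule of Lemma 1 below, applied to $(d_t,\nu_t,y_t)$. In other periods it uses any available type. A regular period requires $mJ$ transportation problems and one maximum flow. We write $R^d(\mu,S)$ for the regret of this prior-free policy.

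**The quantity that governs regret.** For real $n>0$, define

$$
\lambda_n(c,a,y)=\sup_{p\in[0,1]^m}e^{-n\,\varepsilon(p;\mu,y)^2}\,r(c,a,p),\qquad
\omega_n(y)=\mathbb E_{c\sim\mu}\Big[\min_a\lambda_n(c,a,y)\Big].
$$

Thus $\omega_n$ is the loss of the safest assignment when each price is weighted by its plausibility in a sample of $n$ tasks. It lies in $[0,2]$ and is nonincreasing in $n$. Since $\varepsilon(p;\mu,y')\le\varepsilon(p;\mu,y)+\|y-y'\|$, we also have

$$
\omega_{2n}(y)\le e^{2n\|y-y'\|^2}\,\omega_n(y').\tag{2}
$$

**Rates.** A *rate* is a nondecreasing function $f:[1,\infty)\to[1,\infty)$ such that $f(n)/\sqrt n$ is nonincreasing. (Regret $O(\sqrt T)$ is always attainable; see Corollary 2.) A rate is *polynomial* if there is $\Lambda>1$ with $f(\Lambda n)\ge2f(n)$ for all $n$. Up to constant factors, $n^\alpha\ln^\beta(2n)$ is a polynomial rate for $0<\alpha<1/2$ and any $\beta$. Constants and powers of the logarithm are not polynomial.

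## 3. Proofs

In Sections 3.1–3.3, $C$ denotes a positive constant that depends only on $m$ and $\kappa$ and may change from line to line. It never depends on $\mu$.

We begin with a standard bound on sampling error. Let $\mathcal A$ consist of the sets $\{c:B(c,p)=Z\}$ and $\{c:B(c,p)\subseteq Z\}$. These are Boolean combinations of at most $m^2$ half-spaces, so the VC dimension of $\mathcal A$ is bounded in terms of $m$. The *discrepancy* of a sample of size $k$ with empirical distribution $\nu$ is $D=\sqrt k\sup_{A\in\mathcal A}|\nu(A)-\mu(A)|$.

**Theorem 1** (Dudley, see [16, Section 8.3]; McDiarmid [17])**.** *For an i.i.d. sample from $\mu$, we have $\mathbb ED\le C$ and $\mathbb P(D>\mathbb ED+u)\le e^{-2u^2}$ for $u\ge0$. Consequently $\mathbb Ee^{D^2}\le C$.*

We also use a change of measure. Relative entropy satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A)\ln(1/\mathbb P(A))-\ln2$, and hence

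$$
\mathbb Q(A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(A)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{3}
$$

For discrete distributions, $\mathrm{KL}(q'\|q)\le\sum_i(q_i'-q_i)^2/q_i$.

### 3.1. Nearly clearing prices

**Lemma 1.** *Given $p,\nu,y$, there is a randomized choice $\sigma\in B(c,p)$, depending on $c$ only through $B(c,p)$, whose law $q$ under $\nu$ satisfies $|q(Z)-y(Z)|\le\varepsilon(p;\nu,y)$ for all $Z$.*

*Proof.* Give each nonempty set $Z$ a supply of $\nu\{B(c,p)=Z\}$, which it may send to its members. Give type $i$ capacity $y_i$. By the max-flow min-cut theorem, a mass of $1-\varepsilon(p;\nu,y)$ can be sent. Send the rest to arbitrary members. Then $\sum_i(q_i-y_i)^+\le\varepsilon(p;\nu,y)$. This suffices, since $q$ and $y$ have the same total. □

**Lemma 2.** *Suppose $\nu\{B(c,p)\cap Z\ne\emptyset\}>\nu\{B(c,p')\subseteq Z\}$ for every proper subset $Z$ containing $a$. Then $r(c,a,p)\le r(c,a,p')$ for every $c$.*

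*Proof.* Consider a level set $Z=\{i:p_i'-p_i\le\tau\}$. Passing from $p$ to $p'$ strictly favors each type in $Z$ over each type outside it. Therefore

$$
B(c,p)\cap Z\ne\emptyset\quad\Longrightarrow\quad B(c,p')\subseteq Z.\tag{4}
$$

Take $\tau=p_a'-p_a$. By (4) and the hypothesis, $Z$ contains every type, so $p_a-p_i\le p_a'-p_i'$ for all $i$. The lemma follows from $r(c,a,p)=\max_i(c_i-c_a+p_a-p_i)$. □

**Lemma 3.** *Fix $(\nu,y)$. A convex combination of finitely many prices of imbalance at most $\eta$ has imbalance at most $m^2\eta$.*

*Proof.* We first show that the coordinatewise maximum and minimum of prices $p^1,p^2,\dots$ each have imbalance at most the sum of the individual imbalances. Let $w$ be either vector. Partition a given set $Z$ into sets $Z_l$, placing $i$ in $Z_l$ when $l$ is the first index with $p_i^l=w_i$.

Suppose $w$ is the maximum. If $i\in B(c,p^l)\cap Z_l$, then $i\in B(c,w)$. If also $j\in B(c,p^{l'})\cap Z_{l'}$ for some $l'>l$, then
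$$c_j-w_j=c_i-w_i=c_i-p_i^l\ge c_j-p_j^l.$$
This forces $p_j^l=w_j$, contrary to $j\in Z_{l'}$. So the events $\{B(c,p^l)\cap Z_l\ne\emptyset\}$ are disjoint subsets of $\{B(c,w)\cap Z\ne\emptyset\}$. The second form of the imbalance gives the bound.

Suppose $w$ is the minimum and $B(c,w)\subseteq Z$. Let $l$ be least such that $B(c,w)$ meets $Z_l$. Then $B(c,p^l)=\{i\in B(c,w):p_i^l=w_i\}\subseteq Z_l$. A union bound and the first form of the imbalance give the bound.

Now let $d$ be a convex combination of the $p^l$. For each $i$, let $w^i$ be the coordinatewise maximum of the vectors $p^l+(d_i-p_i^l)\mathbf 1$. At most $m$ of them are needed to attain this maximum, so $w^i$ has imbalance at most $m\eta$. Also $w^i\ge d$, with equality in coordinate $i$. Hence $d$ is the coordinatewise minimum of $w^1,\dots,w^m$. □

### 3.2. A lower bound for informed policies

**Theorem 2.** *If $|S|=n$ and $y=S/n\in\Delta_\kappa$, then*
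$$n\,\omega_{Cn}(y)\le C\,\big(R^*(\mu,S)+1\big).$$

*Proof.* Since $\omega\le2$, we may assume $n$ is large. Fix a policy, and let $P$ be the price in (1). By Theorem 1 there is a constant $C_1$ such that the event $F_t$, that the first $t-1$ tasks have discrepancy at most $C_1$, has probability at least $1/2$. Let $F_1$ be the sure event.

Fix $t\le n/2$. Condition on a history through the choice $a_t=a$ in which $F_t$ holds. Put $C_2=4(C_1+2)+2\sqrt m$ and $\varepsilon_0=\kappa/(4C_2)$.

*Claim.* If $\varepsilon=\varepsilon(p;\mu,y)\le\varepsilon_0$, then $r(c_t,a,P)\ge r(c_t,a,p)$ with conditional probability at least $C^{-1}e^{-Cn\varepsilon^2}$.

*Proof of Claim.* Let $\theta=C_2(\varepsilon+n^{-1/2})$, which is at most $\kappa/2$ for large $n$. Label the $N=n-t\ge n/2$ future tasks independently by the rule of Lemma 1 for $(p,\mu,y)$. The labels have a law $q$ with $|q_i-y_i|\le\varepsilon$. Let $A$ be the event that each label $i\ne a$ occurs at most $N(y_i-\theta/2)$ times.

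Suppose the labels instead had law $q'=y-\theta(\mathbf 1-me_a)$. By Chebyshev's inequality, $A$ would then fail with probability at most $m/(N\theta^2)\le1/2$. Since $q_i\ge\kappa/2$, we have $\mathrm{KL}(q'\|q)\le C\theta^2$. Thus (3) gives $\mathbb P(A)\ge C^{-1}e^{-Cn\varepsilon^2}$.

Assume $A$ occurs, and let $Z$ be a proper subset containing $a$. The number of tasks among all $n$ whose set $B(c,p)$ meets $Z$ is at least

$$
\big[(t-1)y(Z)-n\varepsilon-C_1\sqrt n\,\big]+\big[Ny(Z)+N\theta/2\big]>ny(Z).
$$

Since $P$ clears, at most $ny(Z)$ tasks have $B(c,P)\subseteq Z$. Lemma 2, applied to the empirical distribution, proves the claim.

A price with imbalance above $\varepsilon_0$ contributes at most $2e^{-n}$ to $\lambda_{Cn}$ once $C\ge\varepsilon_0^{-2}$. Taking the supremum over $p$ in the claim therefore gives, on $F_t$,

$$
\mathbb E\big[r(c_t,a_t,P)\mid\text{history}\big]\ge C^{-1}\Big(\min_b\lambda_{Cn}(c_t,b,y)-2e^{-n}\Big).
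$$

The task $c_t$ is independent of $F_t$, and reduced costs are nonnegative. Take expectations, sum over $t\le n/2$, and apply (1). □

### 3.3. The regret of the discounted greedy method

Write $h(k)=\sqrt{(\ln k)/k}$, which decreases for $k\ge3$.

**Theorem 3.** *If $|S|=T$ and $x=S/T\in\Delta_\kappa$, then*

$$
R^d(\mu,S)\le C+C\sum_{k=3}^T\sup\big\{\omega_{k/C}(y):y\in\Delta_{\kappa/2},\ \|y-x\|\le Ch(k)\big\}.
$$

*Proof.* Let $\mathrm{OPT}_t$ be the offline value for stock $S_t$ and tasks $c_t,\dots,c_T$, with $\mathrm{OPT}_{T+1}=0$. Put $g_t=\mathrm{OPT}_t-c_{t,a_t}-\mathrm{OPT}_{t+1}$. The regret is $\sum_t\mathbb Eg_t$, and $g_T=0$.

For $t<T$, let $P_t$ clear the empirical distribution of $c_{t+1},\dots,c_T$ with proportions $y_{t+1}$. Using $P_t$ as a dual solution for $\mathrm{OPT}_t$ gives

$$
0\le g_t\le r(c_t,a_t,P_t)\le2.\tag{5}
$$

Let $G_t$ be the event that period $t$ is regular, $y_t\in\Delta_{\kappa/2}$, and $\|y_t-x\|\le C_3h(k_t)$. This event is determined before $c_t$ arrives. Each value of $k_t$ occurs at most twice, so the theorem follows from (5) and two claims.

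*Claim 1.* For a suitable constant $C_3$, we have $\sum_t\mathbb P(G_t^c)\le C$.

*Claim 2.* If $k=k_t\ge3$, then $\mathbb E[g_t;G_t]\le Ck^{-3}+C\sup_y\omega_{k/(36m^2)}(y)$, where $y$ ranges over the values of $y_t$ allowed by $G_t$.

*Proof of Claim 1.* We may assume $T\ge k_0^2$ and consider only periods with $k_t\ge k_0$, for a constant $k_0$ chosen below. Let $u_\tau$ be the conditional mean of $e_{a_\tau}$ given the history before period $\tau$. The proportions evolve by

$$
y_{\tau+1}-y_\tau=\frac{y_\tau-u_\tau}{T-\tau}+\frac{u_\tau-e_{a_\tau}}{T-\tau}.\tag{6}
$$

Consider the following two conditions.

1. For each $\sqrt T+1<\tau<t$, the first $\tau-1$ tasks have discrepancy at most $2\sqrt{\ln(\tau-1)}$.
2. For each $s\le t$, every coordinate of $\sum_{\tau<s}(u_\tau-e_{a_\tau})/(T-\tau)$ has absolute value at most $4h(T-s+1)$.

By Theorem 1, the first fails with probability at most $CT^{-3/2}$. For the second, the squared bounds on the martingale increments sum to at most $2/(T-s+1)$. Azuma's inequality bounds the failure probability at $s$ by $2m(T-s+1)^{-4}$. Thus both conditions hold except with probability $CT^{-3/2}+C(T-t)^{-3}$, and these probabilities have bounded sum over $t$. It remains to show that the conditions imply $G_t$.

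In a regular period $\tau$, each $p^{a,j}$ has imbalance at most $3mJ/\sqrt{k_\tau}$ for $(\nu_\tau,y_\tau)$. By Lemmas 3 and 1, the law of the assignment under $\nu_\tau$ is within $Ch(k_\tau)$ of $y_\tau$. The assignment depends on the task only through $B(c,d_\tau)$, which takes fewer than $2^m$ values. Condition 1 therefore gives $\|u_\tau-y_\tau\|\le Ch(k_\tau)$ for regular $\tau$ in its range.

Let $s\le t$, and suppose all periods $\sqrt T+1<\tau<s$ are regular. Sum (6) over $\tau<s$. Its first term contributes at most $C/\sqrt T$ for $\tau\le\sqrt T+1$. For later $\tau$ it contributes at most

$$
\frac CT\sum_{k=3}^Th(k)+C\sum_{k\ge T-s+1}\frac{h(k)}k\le Ch(T-s+1).
$$

With Condition 2, this gives $\|y_s-x\|\le C_3h(T-s+1)$, where $C_3$ depends only on $m$.

Choose $k_0$ so that $C_3h(k)$ and $3m\lceil\sqrt{\ln k}\,\rceil/\sqrt k$ are less than $\kappa/2$ for all $k\ge k_0$. Then $y_s\in\Delta_{\kappa/2}$, and period $s$ is regular if $k_s\ge k_0$. We have $k_s\ge k_0$ for $s=t$ and for all $\sqrt T+1<s<t$. Induction on $s$ now gives $G_t$.

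*Proof of Claim 2.* Let $D^-$ and $D^+$ be the discrepancies of the tasks strictly before and strictly after period $t$. Let $I$ be the least integer with $3I>D^-+D^++1$. Then $3I^2\le16+(D^-)^2+(D^+)^2$. Theorem 1 and independence give

$$
\mathbb Ee^{3I^2}\le C,\qquad\mathbb P(I>J)\le Ck^{-3}.\tag{7}
$$

Assume $G_t$ holds and $I\le J$. Write $a=a_t$, $c=c_t$, and $y=y_t$. Both samples have size at least $k$, and $|y_{t+1}(Z)-y(Z)|\le1/k$ for every $Z$. Hence $\varepsilon(P_t;\nu_t,y)<3I/\sqrt k$. For each proper subset $Z$ containing $a$, it follows that

$$
\nu_t\{B(\cdot,P_t)\cap Z\ne\emptyset\}>y(Z)-\frac{3I}{\sqrt k}\ge y^{a,I}(Z)\ge\nu_t\{B(\cdot,p^{a,I})\subseteq Z\}.
$$

By (5) and Lemma 2, $g_t\le r(c,a,p^{a,I})$. A type that is best at a weighted average of prices minimizes the correspondingly weighted sum of reduced costs. Therefore

$$
g_t\le e^{I^2}\sum_{b,j}e^{-j^2}r(c,a,p^{b,j})=e^{I^2}\min_{a'}\sum_{b,j}e^{-j^2}r(c,a',p^{b,j}).
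$$

Next, $\varepsilon(p^{b,j};\mu,y)\le3m(j+I)/\sqrt k$. With $n=k/(36m^2)$, the definition of $\lambda_n$ gives
$$r(c,a',p^{b,j})\le e^{(j^2+I^2)/2}\lambda_n(c,a',y).$$
Since $\sum_{j\ge1}e^{-j^2/2}<1$, we obtain

$$
g_t\le m\,e^{3I^2/2}\min_{a'}\lambda_n(c_t,a',y_t).
$$

The task $c_t$ is independent of $(I,y_t,G_t)$. Take the expectation over $c_t$ first and then apply (7), using $g_t\le2$ when $I>J$. □

We can now prove the first main result. Let $U$ be a relatively open set of strictly positive vectors in $\Delta$. We say that a function of $(n,y)$ is *$O(f)$ on $U$* if, on each compact subset of $U$, it is at most a constant times $f(n)$. For a function of the stock we take $n=|S|$ and $y=S/n$.

**Theorem 4.** *Let $\mu$ be any distribution on $[0,1]^m$, and let $f$ be a polynomial rate. The following are equivalent.*

1. *The optimal informed regret $R^*(\mu,S)$ is $O(f)$ on $U$.*
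2. *The quantity $n\omega_n(y)$ is $O(f)$ on $U$.*
3. *The regret $R^d(\mu,S)$ of the discounted greedy method is $O(f)$ on $U$.*

*Moreover, let $f$ be any rate, and suppose $R^*(\mu,S')\le f(|S'|)$ for all nonzero stocks $S'$. Then, whenever $|S|=T$ and $S/T\in\Delta_\kappa$,*

$$
R^d(\mu,S)\le C\sum_{k=1}^T\frac{f(k)}k.\tag{8}
$$

*Proof.* Assume statement 1. Let $y$ range over a compact subset of $U$, and fix a compact neighborhood $Y\subset U$ of that subset. Let $C_4$ be the constant of Theorem 2 for a $\kappa$ with $Y\subseteq\Delta_\kappa$.

For large $N$, put $n=\lfloor N/(2C_4)\rfloor$. Round $ny$ to a stock $S'$ of size $n$ with $\|S'/n-y\|\le m/n$, so that $S'/n\in Y$. By (2) and Theorem 2,

$$
\omega_N(y)\le\omega_{2C_4n}(y)\le C\,\omega_{C_4n}(S'/n)\le C\,\frac{R^*(\mu,S')+1}N.\tag{9}
$$

For bounded $N$ we use $\omega_N\le2$. This proves statement 2.

Assume statement 2. Since $h(k)\to0$, Theorem 3 bounds $R^d$ on compact subsets of $U$ by a constant times $\sum_{k\le T}f(k)/k$. For polynomial $f$, the terms with $T/\Lambda^{i+1}<k\le T/\Lambda^i$ sum to at most $(1+\ln\Lambda)2^{-i}f(T)$. The whole sum is therefore $O(f(T))$, which proves statement 3. Statement 3 implies statement 1 because $R^*\le R^d$.

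Finally, under the hypothesis of (8), inequality (9) gives $\omega_N(y)\le Cf(N)/N$ throughout $\Delta_{\kappa/2}$. Theorem 3 then gives (8). □

### 3.4. Polynomial growth is necessary

In this subsection $C$ is an absolute constant. Fix $0<\delta\le1/8$ and $M>0$ with $2M\delta\le1$, and put $\delta_j=2^{-j}\delta$ for $j\ge0$. For $b\in[1/2,5/8]$, let $X$ be uniform on $[b-1,b]$ and set

$$
v=\begin{cases}0&\text{if }X\le0;\\ M\delta_j&\text{if }\delta_{j+1}<X\le\delta_j;\\ 2M\delta&\text{if }X>\delta.\end{cases}
$$

Note that $v\le2MX^+$. Let $\mu_b$ be the law of the task $(v,0,\dots,0)$. We say a task is *accepted* if it is assigned to type 1 and *rejected* otherwise. Changing $b$ affects only the probabilities of the values $0$ and $2M\delta$.

**Theorem 5.**

1. *For every $b$ and every stock $S$, we have $R^*(\mu_b,S)\le CM\min\{1,|S|\delta^2\}$.*
2. *Suppose $|S|=T$, exactly half the stock has type 1, and $T\delta^2\ge C$. Then every prior-free policy has regret at least $C^{-1}M\ln\ln(T\delta^2)$ for some $b$.*

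*Proof of part 1.* Suppose $n$ tasks and $s$ units of type 1 remain. No further loss occurs once $s\in\{0,n\}$, so assume $0<s<n$. Put

$$
K=\sqrt n\,(s/n-b),\qquad\xi=\frac{1-2K/3}{\sqrt n}.
$$

While $n>\delta^{-2}$ and $\xi\le\delta$, use the following *main rule*. Set $z=0$ if $\xi\le0$. Otherwise let $z$ be the least $\delta_j\ge\xi$, so that $\xi\le z<2\xi$. Accept exactly when $X>z$, an event determined by $v$.

The first time $n\le\delta^{-2}$ or $\xi>\delta$, switch permanently to the *final rule*: accept exactly when $X>\delta$, unless the stock forces the decision. Part 1 follows from three claims.

*Claim 1.* From the switch onward, the regret is at most $CM\min\{1,n\delta^2\}$.

*Claim 2.* Under the main rule, the one-period loss $g_t$, defined as in Theorem 3, has conditional mean at most $CMe^{-|K|}/n$.

*Claim 3.* The sum of $e^{-|K|}/n$ over the periods of the main rule has mean at most $6\pi$.

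*Proof of Claim 1.* If at least $s$ of the remaining tasks have $X>\delta$, the final rule is optimal. Otherwise it accepts all such tasks, and it loses at most the total value of those with $0<X\le\delta$. Its regret is therefore at most

$$
nM\delta^2\;\mathbb P\big(\mathrm{Bin}(n-1,b-\delta)<s\big).
$$

This suffices when $n\le\delta^{-2}$. When $\xi>\delta$, the binomial mean exceeds $s$ by at least $n\delta/2-3\sqrt n$. Hoeffding's inequality then bounds the expression by $CM$.

*Proof of Claim 2.* Let $X^*$ be the $s$th largest value of $X$ among the next $n-1$ tasks, and let $v^*$ be its contribution. Accepting loses $(v^*-v)^+$, and rejecting loses $(v-v^*)^+$. By Hoeffding's inequality, $W=\sqrt n\,X^*+K$ satisfies $\mathbb P(|W|>w)\le2e^{-2w^2}$.

A loss on acceptance requires $X^*>2z$. A loss on rejection requires $z>0$ and $X^*\le z/2$. In either case $|W|\ge|K|/3-1$, as follows.

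- If $K\ge3/2$, then $z=0$, and a loss requires $W>K$.
- If $0\le K<3/2$, the inequality is trivial.
- If $K<0$, the two cases give $W>2+|K|/3$ and $W<1-|K|/3$, respectively.

A loss also requires $0<X\le\max\{X^*,z\}$, and its size is at most $2M\max\{X^*,z\}$. Its conditional mean is thus at most

$$
\frac{CM}n\,\mathbb E\Big[(1+|W|+|K|)^2;\ |W|\ge|K|/3-1\Big]\le\frac{CM}n\,e^{-|K|}.
$$

*Proof of Claim 3.* Let $A$ be the indicator of acceptance, which has conditional mean $b-z$. Let $K'$ be the next value of $K$. With $\gamma=\sqrt n/(\sqrt n+\sqrt{n-1})$,

$$
K'-K=\frac{\gamma K/\sqrt n+b-A}{\sqrt{n-1}}.
$$

Here $n>64$, so $1/2\le\gamma\le0.51$. Both $|K|/\sqrt n$ and $|b-A|$ are at most $5/8$, so $|K'-K|\le n^{-1/2}$. The conditional mean of $K'-K$ is

$$
\frac{\gamma K+\sqrt n\,z}{\sqrt{n(n-1)}}\ge\frac{\gamma K+(1-2K/3)^+}{\sqrt{n(n-1)}}\ge\frac3{4n}.
$$

Let $\psi$ be an antiderivative of $1/\cosh$. Its range has length $\pi$, and it satisfies $|\psi''|\le\psi'$ and $\psi'(K)\ge e^{-|K|}$. By Taylor's theorem, the conditional mean of $\psi(K')-\psi(K)$ is at least

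$$
\frac{\psi'(K)}n\Big(\frac34-\frac{e^{1/8}}2\Big)\ge\frac{e^{-|K|}}{6n}.
$$

Summing until the main rule stops proves the claim.

*Proof of part 2.* We compare a *null* case, $b=1/2$ with price $p=0$, against *alternatives* indexed by $i\ge0$, with $b=1/2+3\delta_i/4$ and price $p=M\delta_i$. Charge the policy $(p-v)^+$ for each acceptance and $(v-p)^+$ for each rejection.

Let $N_w$ count the tasks with $v>w$. Since $\mathrm{OPT}=\int_0^\infty\min\{N_w,T/2\}\,dw$, the total charge exceeds the shortfall from $\mathrm{OPT}$ by

$$
\int_0^p(T/2-N_w)^+\,dw+\int_p^{2M\delta}(N_w-T/2)^+\,dw.\tag{10}
$$

For $w<p$, we have $\mathbb P(v>w)\ge1/2+w/(4M)$. For $p<w<2M\delta$, take the largest $\delta_j\le w/M$. Then
$$\mathbb P(v>w)=b-\delta_j\le\tfrac12-\tfrac14\delta_j\le\tfrac12-\frac w{8M}.$$
By Hoeffding's inequality, the mean of (10) is at most $\sqrt T\int_0^\infty e^{-Tw^2/(32M^2)}\,dw\le CM$. It therefore suffices to bound the expected charge from below.

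Put $\ell=\frac17\ln\ln(T\delta^2)$ and $t_i=\lfloor\ell/\delta_i^2\rfloor$. When $T\delta^2$ is large, $\ell\ge1$ and at least $e^{6\ell}$ indices $i$ satisfy $t_i\le T$. We consider only these indices.

The value $M\delta_i/2$ has probability $\delta_i/4$ under every $\mu_b$. Rejecting it under the null is charged $M\delta_i/2$, and so is accepting it under alternative $i$. Let $A_{t,i}$ be the event that the policy would reject this value in period $t$. This event depends only on earlier tasks and the policy's random seed.

The relative entropy of alternative $i$ with respect to the null is at most $3\delta_i^2$ per task. By (3), for $t\le t_i$,

$$
\mathbb P_i(A_{t,i})\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{\rm null}(A_{t,i})\ge\tfrac14e^{-6\ell}.
$$

Suppose that, for some $i$, the condition on the left fails for at least half the periods $t\le t_i$. Then the expected charge under alternative $i$ is at least $(t_i/4)(M\delta_i^2/8)\ge\ell M/64$.

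Otherwise each $i$ contributes at least $e^{-6\ell}\ell M/128$ to the expected charge under the null. Different indices concern different task values, so these contributions add to at least $\ell M/128$. In both cases some $\mu_b$ gives regret at least $\ell M/128-CM$. □

The second main result follows. Let $\mathcal M_f$ be the set of distributions on $[0,1]^m$ with $R^*(\mu,S)\le f(|S|)$ for every nonzero stock $S$.

**Corollary 1.** *Let $f$ be a rate, and let $0<\kappa\le1/(2m)$. Some prior-free policy has regret $O(f(T))$, uniformly over $\mu\in\mathcal M_f$ and stocks with $S/T\in\Delta_\kappa$, if and only if $f$ is polynomial. In that case the discounted greedy method is such a policy.*

*Proof.* For polynomial $f$, the sum in (8) is $O(f(T))$.

Suppose $f$ is not polynomial. For each $\Lambda>1$ there is an $n\ge1$ with $f(\Lambda n)<2f(n)$. Let $C_5\ge1$ be a constant valid in part 1 of Theorem 5, and set

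$$
\delta=\frac1{8\sqrt n},\qquad M=\frac{f(n)}{C_5f(1)}.
$$

Then $2M\delta\le1$, because $f(n)\le f(1)\sqrt n$. The informed regret at horizon $N$ is at most $f(n)\min\{1,N/n\}\le f(N)$. Thus every $\mu_b$ lies in $\mathcal M_f$.

Take $T=2\lfloor\Lambda n/2\rfloor$. Give half the stock to type 1 and divide the rest as evenly as possible. For large $\Lambda$, the proportions lie in $\Delta_\kappa$ and $T\delta^2\ge\Lambda/128$. Also $f(T)<2f(n)$. By part 2 of Theorem 5, every prior-free policy has regret at least

$$
\frac{f(T)}{Cf(1)}\,\ln\ln(\Lambda/128)
$$

on some $\mu_b$. Since $\Lambda$ is arbitrary, no uniform $O(f(T))$ bound holds. □

### 3.5. Evaluating the bound

Corollary 1 concerns all of $\mathcal M_f$. On familiar smaller classes, the same discounts also attain the usual non-polynomial rates. Write $\operatorname{osc}(p)=\max_ip_i-\min_ip_i$.

**Corollary 2.**

1. *If $\mu$ has finite support, then $R^d$ is $O(1)$ on $U$.*
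2. *Suppose there are $H>0$ and $\beta\in[0,1]$ such that $\operatorname{osc}(p-p')\le H\rho^\beta$ whenever $y\in U$, $\rho>0$, and $p,p'\in[0,1]^m$ have imbalance at most $\rho$ for $(\mu,y)$. Then, on $U$, the regret $R^d$ is $O(T^{(1-\beta)/2})$ if $\beta<1$ and $O(\log 2T)$ if $\beta=1$. The hypothesis always holds with $\beta=0$.*

*Proof.* Let $y\in U\cap\Delta_\kappa$, and first suppose $2m\rho\le\kappa$. Let $p^0$ clear $(\mu,y)$, and let $p^a$ clear $(\mu,\,y+2\rho(\mathbf 1-me_a))$. Apply the corresponding rules $\sigma$ and $\sigma^a$ of Lemma 1 to the same random task.

For each level set $Z$ of $p^a-p^0$, (4) shows that $\sigma\in Z$ implies $\sigma^a\in Z$. The probabilities of these two events differ by at most $2m\rho$. Hence, with probability at least $1-2m^3\rho$, the vector $p^a-p^0$ takes the same value at $\sigma$ and $\sigma^a$ for every $a$. In that case $\sigma$ is best at every $p^a$. By Lemma 2, $r(c,\sigma,p)=0$ for every $p$ of imbalance at most $\rho$.

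For part 1, choose $\rho$ so that $2m^3\rho$ is less than the smallest atom. Every task in the support then has a type with zero reduced cost at all such prices. So $\omega_n(y)\le2e^{-n\rho^2}$.

For part 2, we always have $r(c,\sigma,p)\le\operatorname{osc}(p-p^0)$. The largest value of $r(c,\sigma,p)$ over $p\in[0,1]^m$ of imbalance at most $\rho$ therefore has mean $O(\rho^{1+\beta})$. This bound is trivial when $2m\rho>\kappa$. Summing over $\rho=j/\sqrt n$ with weights $e^{-(j-1)^2}$ gives $\omega_n(y)=O(n^{-(1+\beta)/2})$.

Both parts now follow from Theorem 3. □

## 4. Final comments

Spivey [2] observed that a dual variable can misstate the value of a resource when the problem is degenerate. Our discounts may use any optimal dual solutions. By Lemma 2, making one type scarce gives a price at which choosing that type is at least as costly as at any price of sufficiently small imbalance. By Lemma 3, averaging these prices keeps the stock nearly in proportion. The weights $e^{-j^2}$ avoid the logarithmic loss that a single safety margin would introduce.

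The results also hold if a policy may use a zero-contribution type beyond its stock, leaving other resources idle. The offline value is unchanged, and there is a clearing price that is zero at that type. With this price, the left side of (1) is at least the right side, which is all the lower bounds need.

Several questions remain open.

- For bounded informed regret, (8) and Theorem 5 place the best uniform prior-free regret between $\log\log T$ and $\log T$. What is its order?
- Our constants grow at least exponentially with $m$ and deteriorate as $\kappa\to0$. Can they be made polynomial in $m$ and independent of $\kappa$?
- Theorem 4 compares policies on an open set of proportions. Does a constant-factor comparison hold for polynomial rates at a single vector of proportions?
- Lemmas 2 and 3 rely on resources being substitutes. Does Theorem 4 have an analogue when a task consumes several resources together?
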